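# Identification and information at almost every index in single-index models with singular covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference in single-index models rests on two hypotheses: the index is unique, and its information matrix is nonsingular. The usual sufficient conditions require the continuous covariates to fill an open set, which excludes polynomial terms, interactions and generated regressors. We consider every covariate law for which almost every linear index has a density. At almost every index, and simultaneously for all locally Lipschitz links with finite information, we determine the range of the information matrix. It depends only on the affine subspaces that carry mass and on which of them produce ties in the index. If no hyperplane carries mass, the information has full rank or is zero. If moreover the covariates are not confined to countably many curves where the link has nonzero slope, the rank is full and the index is unique among locally Lipschitz links. The main tool is a general position theorem for conditional laws, which also holds for several indices. Under smoothness of the link and tail conditions, a unique index with nonsingular information has a root-$n$, asymptotically normal estimator.

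*Keywords:* Conditional law, General position, Identification, Rectifiability, Single-index assumption

*2020 MSC:* 62G05, 62G20, 28A75

## 1. Introduction

A single-index model states that a regression function, or a conditional law, depends on a covariate vector $X\in\mathbb R^p$ only through one linear combination $X^\top\beta_0$. Before $\beta_0$ can be estimated, two things must hold. No other direction may give the same model, and the matrix that measures the information on $\beta_0$ must be nonsingular. Hypotheses of this kind are made throughout the literature; see, e.g., [5, 8, 9, 12], and [4] for the role of rank conditions in local identification.

Li and Patilea [10] removed several customary restrictions, including bounded covariates and trimming. They assume that each index has a density, and they keep uniqueness and nonsingularity as hypotheses, in their Conditions (5) and (13). The standard ways of checking such hypotheses use interior points of the support of the continuous covariates, or connectivity of its sections [8, 11, 19]. These need not be available. In the air quality application of [10], for instance, six covariates are built from three measurements, so the law of $X$ is singular. A nonlinear relation among the covariates might then be absorbed by the unknown link.

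In this paper we determine, at almost every index, when information is lost in this way. The only structural condition on the covariates is that almost every index has a density. Their law may have discrete components, lie on manifolds or fractals, or be a mixture of these. Outside a null set of indices that does not depend on the link, we obtain three results.

1. The range of the information matrix is given by an exact formula. It involves only the affine subspaces that carry mass and the existence of ties in the index.
2. If no hyperplane carries mass, the information has full rank or is zero. It is zero exactly when the index determines $X$ wherever the link has nonzero slope.
3. If no hyperplane carries mass and $X$ is not confined to countably many curves where the slope is nonzero, the index is unique among all locally Lipschitz links.

The difficulty lies in the order of the quantifiers. The true index is typical, but a competing index may be chosen afterwards, and all competitors must be excluded. Theorems on almost every two-dimensional projection do not achieve this. The Marstrand–Mattila slicing theorem [13, Ch. 10] achieves it by a dimension count when the law of $X$ has dimension greater than $p-1$. Our results apply to every law of dimension greater than one, and also to laws on curves.

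The proofs rest on an analogue for measures of the general position theorem for hyperplane sections of algebraic curves [1, Ch. III]. From algebraic geometry we borrow the device of projecting from a point of the set itself. Our first lemma adapts the proof of the Besicovitch–Federer projection theorem ([6, §3.3], [13, Ch. 18]). It is close to the criterion of Tasso [17], by which absolutely continuous projections and atomic slices imply rectifiability. Radial projections are used for related questions on spanned lines in [16]. To our knowledge, the general position theorem and the rank formula below are new.

Section 2 sets up the framework and Section 3 states the main results. Sections 4 and 5 turn them into an estimator and confidence intervals. Section 6 gives examples, including some that show the limits of the results. The assumptions for estimation and all proofs are in the Appendix.

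## 2. The framework

Let $X\in\mathbb R^p$, $p\ge2$, have law $\mu$. We consider the model
$$
\mathrm E(Y\mid X)=m(X^\top\beta),\tag{1}
$$
where $m$ is locally Lipschitz. As in [10], the single-index model for a conditional law is covered by replacing $Y$ with $\mathbf 1(Y\le u)$. In Sections 2 and 3 we assume
$$
X^\top\beta\ \text{ has a density for Lebesgue-almost every }\beta\in\mathbb R^p.\tag{D}
$$
By Marstrand's theorem [13, Theorem 9.7], (D) holds if $\mu$ is a countable sum of measures $\nu$ with $\iint|x-y|^{-1}d\nu\,d\nu<\infty$. In particular it holds as soon as two of the covariates have a joint density. Our statements depend on $\beta$ only through its direction, so "almost every" may also be read on the hyperplane $\beta_1=1$.

Write $Z=X^\top\beta$. When $\mathrm E\{m'(Z)^2|X|^2\}<\infty$, define the information matrix
$$
I(\beta,m)=\mathrm E\{m'(Z)^2\operatorname{var}(X\mid Z)\}.
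$$
Its kernel contains $\beta$, so *full rank* means rank $p-1$. Let $\widetilde X$ consist of the last $p-1$ components of $X$. If $\beta_1=1$, full rank is equivalent to nonsingularity of
$$
J=\mathrm E(\xi\xi^\top),\qquad \xi=m'(Z)\{\widetilde X-\mathrm E(\widetilde X\mid Z)\}.
$$
This is the matrix in Condition (13) of [10].

A *flat* is an affine subspace, and a *curve* is a one-dimensional $C^1$ submanifold. A measure *charges* a set if it gives that set positive mass. We use two decompositions of $\mu$.

The first records the linear structure. For $k=1,\dots,p$ in turn, select all $k$-dimensional flats charged by what remains of $\mu$, and remove their mass. Two such flats meet in a set with no remaining mass, so only countably many are selected. We obtain a countable family $\mathcal F$ of flats and disjoint Borel sets $S_F\subset F$ such that
$$
\mu=\sum_{F\in\mathcal F}\mu_F,\qquad \mu_F=\mu|_{S_F}\ne0,\qquad \mu_F\text{ charges no proper subflat of }F.
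$$
If $\mu$ charges no hyperplane, then $\mathcal F=\{\mathbb R^p\}$. For $F,G\in\mathcal F$, put
$$
L_{FG}=\operatorname{span}\{y-x:x\in F,\ y\in G\}.
$$

For the second decomposition, let $\Gamma$ be a countable union of curves with the largest possible $\mu$-measure. The restriction of $\mu$ to the complement of $\Gamma$ charges no curve.

## 3. Identification

Let $X$ and $X^*$ be independent and identically distributed conditionally on $Z$. Call a pair $(F,G)\in\mathcal F^2$ *linked* if
$$
\Pr\{X\in S_F,\ X^*\in S_G,\ X\ne X^*,\ m'(Z)\ne0\}>0.
$$
For $F\ne G$, this says that the densities of the index under $\mu_F$ and $\mu_G$ overlap on $\{m'\ne0\}$. For $F=G$, it says that under $\mu_F$ the index does not determine $X$ on that set.

**Theorem 1.** *Assume* (D). *For almost every $\beta$, and every locally Lipschitz $m$ with $\mathrm E\{m'(Z)^2|X|^2\}<\infty$,*
$$
\operatorname{range}I(\beta,m)=\sum_{(F,G)\ \mathrm{linked}}\big(L_{FG}\cap\beta^\perp\big).\tag{2}
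$$
*The exceptional set depends only on $\mu$.*

The left side of (2) is obviously contained in the right side. The theorem says that ties, whenever they occur, supply all the information that linear algebra permits.

**Corollary 2.** *In the setting of Theorem 1, suppose that $\mu$ charges no hyperplane. For almost every $\beta$ and every such $m$, exactly one of the following holds.*

*(a) The matrix $I(\beta,m)$ has full rank.*

*(b) We have $I(\beta,m)=0$, and $X$ is a function of $Z$ on the event $\{m'(Z)\ne0\}$.*

*In case (b), $\Pr\{X\notin\Gamma,\ m'(Z)\ne0\}=0$.*

The next result is global. It needs no moments and no connectivity of the support.

**Theorem 3.** *Assume* (D). *For almost every $\beta$ the following holds. Let $m$ and $g$ be locally Lipschitz, let $b\in\mathbb R^p$, and suppose that $m(X^\top\beta)=g(X^\top b)$ almost surely. Then the linear form $b$ is a multiple of $\beta$ on $L_{FF}$ for each $F\in\mathcal F$ such that*
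$$
\Pr\{X\in S_F\setminus\Gamma,\ m'(Z)\ne0\}>0.\tag{3}
$$
*In particular, if* (3) *holds for $F=\mathbb R^p$, then $b$ is a multiple of $\beta$.*

Both theorems derive from the case $q=1$ of the following general position theorem.

**Theorem 4.** *Let $1\le q<p$, and assume that $B^\top X$ has a density for almost every $p\times q$ matrix $B$. The following are equivalent.*

*(i) The law of $X$ charges no hyperplane and no $q$-dimensional $C^1$ submanifold.*

*(ii) For almost every $B$, and almost every $z$ under the law of $B^\top X$, the conditional law of $X$ given $B^\top X=z$ charges no proper subflat of $\{x:B^\top x=z\}$.*

Under (i) and finite second moments, $\operatorname{var}(X\mid B^\top X)$ therefore has rank $p-q$ almost surely. Consider a multiple-index regression whose link is Lipschitz, with $\mathrm E(\nabla m\nabla m^\top)$ nonsingular. The score $\nabla m^\top\Delta^\top\{X-\mathrm E(X\mid B^\top X)\}$ then vanishes only if the columns of $\Delta$ lie in the span of $B$. So the information on that span is nonsingular at almost every $B$. We make no claim of global uniqueness for $q\ge2$.

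## 4. The estimation method

Let $(Y_i,X_i)$, $1\le i\le n$, be a random sample from (1) with index $\beta_0\in\mathcal B=\{1\}\times\mathcal B'$. The link belongs to a known class $\mathcal G$ of functions with bounded Lipschitz derivative. For singular covariates, $\mathrm E(X\mid Z=z)$ need not be smooth, or even continuous, so the theory of [10] does not apply. We combine partialling out by piecewise polynomials [3] with Le Cam's discretized one-step method [18, §5.7].

1. From the first $\lfloor n/\ln n\rfloor$ observations, compute a least squares estimator $(\bar b,\bar g)$ over $\mathcal B\times\mathcal G$. Relabel the other observations $1,\dots,N$, and collect their responses in $\mathbf Y$.

2. Let $h=n^{-0.3}$. Let $P_b$ be the orthogonal projection of $\mathbb R^N$ onto the vectors $\{\ell(X_i^\top b)\}_{i\le N}$, where $\ell$ is affine on each bin $[kh,(k+1)h)$. Let $D$ have rows $\bar g'(X_i^\top\bar b)\widetilde X_i^\top$, and put
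$$
A_b=(\mathrm{Id}-P_b)D,\qquad S(b)=N^{-1}A_b^\top\mathbf Y .
$$

3. Let $\widehat b$ minimize the contrast $|S(b)|$ over the points of $\{1\}\times n^{-1/2}\mathbb Z^{p-1}$ within distance $n^{-0.31}$ of $\bar b$. With $\widehat J=N^{-1}A_{\widehat b}^\top A_{\widehat b}$, and a generalized inverse if necessary, set
$$
\widehat\beta=\widehat b+\big(0,\ \widehat J^{-1}S(\widehat b)\big).
$$

Assumption 1 in the Appendix specifies $\mathcal G$. It also requires an exponential moment for $X$ and conditionally sub-Gaussian errors $\varepsilon=Y-m(Z)$, which may be heteroscedastic. We call $\beta_0$ *unique* if $g(X^\top b)=m(Z)$ almost surely, with $(b,g)\in\mathcal B\times\mathcal G$, implies $b=\beta_0$.

**Proposition 5.** *Suppose that $Z=X^\top\beta_0$ has a density and that Assumption 1 holds.*

*(a) If $\beta_0$ is unique and $J$ is nonsingular, the last $p-1$ components of $\sqrt n(\widehat\beta-\beta_0)$ converge in law to $\mathcal N(0,V)$, where*
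$$
V=J^{-1}\mathrm E(\varepsilon^2\xi\xi^\top)J^{-1}.
$$

*(b) Suppose that $J$ is singular, that $\varepsilon$ is nondegenerate Gaussian and independent of $X$, and that $\mathcal G=\mathcal G_L$ with $m\in\mathcal G_{L'}$ for some $L'<L$. Then there are $(\beta_n,m_n)\in\mathcal B\times\mathcal G$ with $\sqrt n|\beta_n-\beta_0|\to\infty$ such that the total variation distance between the sample laws under $(\beta_n,m_n)$ and $(\beta_0,m)$ tends to zero.*

For homoscedastic errors, $V$ is the semiparametric efficiency bound [15].

Under (D), Section 3 verifies the hypotheses of part (a) at almost every $\beta_0$ in two cases. The first is that (3) holds for $F=\mathbb R^p$. The second is that the right side of (2) equals $\beta_0^\perp$ and all members of $\mathcal G$ are strictly monotone. In that case $g(X^\top b)=m(Z)$ makes $X^\top b$ a function of $Z$, so $b$ lies in the kernel of $I(\beta_0,m)$ and equals $\beta_0$.

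## 5. Confidence intervals

Let $a_i$ be the $i$th row of $A_{\widehat b}$, projected onto the centered ball of radius $\ln^3n$. Define
$$
\widehat V=\widehat J^{-1}\Big[\frac1N\sum_{i=1}^N\{Y_i-\bar g(X_i^\top\bar b)\}^2a_ia_i^\top\Big]\widehat J^{-1}.
$$

**Proposition 6.** *Under the conditions of Proposition 5(a), $\widehat V\to V$ in probability.*

If $\operatorname{var}(\varepsilon\mid X)>0$ almost surely, then $V$ is nonsingular, and the Wald intervals based on $\widehat V$ have the nominal asymptotic level.

## 6. Illustrations

### 6.1. Functionally dependent covariates

Let $X=(W,\varphi(W))$, where $W$ has a density in dimension at least two and $\varphi$ is measurable. Then (D) holds and no curve is charged. Suppose that no nonzero linear combination of the covariates is constant with positive probability. For almost every $\beta$, and every Lipschitz link with $\Pr\{m'(Z)\ne0\}>0$, the index is unique. If $\mathrm E|X|^2<\infty$, the information also has full rank.

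The same argument covers the air quality specification of [10], whose covariates have the form
$$
(W_1,\ W_2,\ W_1^2,\ W_3^2,\ W_1W_2,\ W_2W_3),
$$
for any joint density of $(W_1,W_2,W_3)$.

### 6.2. Curves and discrete covariates

Let $X=(W,W^2,\dots,W^p)$, where $W$ has a positive density on a bounded interval, and let $m'\ne0$ almost everywhere. By Corollary 2, for almost every $\beta$ the information has full rank if the polynomial $X^\top\beta$ is not monotone on the interval. Otherwise it is zero.

Next let $X=(C,U)$ satisfy (D), with $C\in\mathbb R^k$, $1\le k<p$, and $U$ discrete. Suppose that the conditional laws of $C$ given $U$ charge no hyperplane. The flats are $\mathbb R^k\times\{u\}$. By (2), at almost every $\beta$ the rank is full if and only if the differences $u-u'$ over linked pairs span $\mathbb R^{p-k}$. An overlap condition of the type used in [7] is thus the exact requirement, even when $C$ is singular.

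### 6.3. Limits of the results

The exceptional set cannot be removed. Take $X=(W_1,W_2,W_1^2)$ with $W$ uniform on $[0,1]^2$, and $m(z)=z$. For $\beta=(1,0,c)$ with $c>0$, the information has rank one, which is neither zero nor full.

Nor can the competing link in Theorem 3 be allowed to be merely Hölder continuous. Let $X=(U,\omega(U))$, where $U$ is uniform on $[0,1]$ and $\omega$ is a fixed typical Brownian path. This law has finite energy of every order below $3/2$ [14, Ch. 4]. It therefore satisfies (D) and charges no curve. Yet every Lipschitz function of $X$ is a Hölder function of the first covariate.

## 7. Appendix

Let $\mathcal G_L$ be the set of differentiable $g$ for which $|g(0)|$, $\sup|g'|$ and the Lipschitz constant of $g'$ are at most $L$.

**Assumption 1.**

1. *The set $\mathcal B'$ is compact, and the last $p-1$ components of $\beta_0$ form an interior point of it.*
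2. *We have $m\in\mathcal G\subset\mathcal G_L$, and $\mathcal G$ is closed under locally uniform convergence.*
3. *For some $a>0$, $\mathrm E\exp(a|X|)<\infty$.*
4. *For some $\sigma$, $\mathrm E\{\exp(t\varepsilon)\mid X\}\le\exp(\sigma^2t^2/2)$ for all real $t$.*

We need some notation. Let $\nu$ be a finite Borel measure on $\mathbb R^d$ and $B$ a $d\times q$ matrix of rank $q$. Restrict $\nu$ to $\{y:|B^\top y-z|\le w\}$ and divide by the volume of a ball of radius $w$ in $\mathbb R^q$. The weak limit as $w\downarrow0$ is the *slice* $\nu_{B,z}$. We set it to zero when the limit does not exist. It is jointly Borel in $(B,z)$.

For each $B$, the Lebesgue differentiation theorem gives two facts.

* **(S1)** The limit exists for almost every $z$. It equals the conditional law given $B^\top y=z$, multiplied by the density of the absolutely continuous part of the image of $\nu$.
* **(S2)** For a Borel set $A$, $(\nu|_A)_{B,z}=\nu_{B,z}|_A$ for almost every $z$. In particular, a $\nu$-null set is null for almost every slice.

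A set of zero Hausdorff measure $\mathcal H^q$ is also null for almost every slice, because its image is Lebesgue null.

We use two further standard results. A Lipschitz image of a subset of $\mathbb R^q$ is covered by countably many $q$-dimensional $C^1$ submanifolds and an $\mathcal H^q$-null set [6, 3.2.29]. By the area formula, a locally Lipschitz map from a $q$-dimensional manifold to $\mathbb R^q$ takes almost every value at most countably often.

Sets defined by the existence of a charged flat are analytic, hence universally measurable, so Fubini's theorem applies to them. The letter $C$ denotes constants that may change from line to line.

### 7.1. Geometric lemmas

**Lemma 7.** *Let $1\le q<d$. If $\nu$ charges no $q$-dimensional $C^1$ submanifold, then $\nu_{B,z}$ has no atoms for almost every $(B,z)$.*

**Proof.** Define the cones
$$
K_B(x,s,r)=\{y:0<|y-x|\le r,\ |B^\top(y-x)|\le s|y-x|\}.
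$$

*Step 1.* Fix $x$. We show that, for almost every $B$ for which the limit defining $\nu_{B,B^\top x}$ exists,
$$
\lim_{\rho\downarrow0}\ \limsup_{s\downarrow0}\ \sup_{0<r\le\rho}\ (rs)^{-q}\,\nu\{K_B(x,s,r)\}=0.\tag{4}
$$

Take $x=0$. It suffices to treat the part of the cone in $U_j=\{y\ne0:|y_j|=\max_i|y_i|\}$. Fix all rows of $B$ except the $j$th, which we call $\tau\in\mathbb R^q$. On $U_j$ we can write $B^\top y=y_j\{\tau-t(y)\}$, where $t$ does not depend on $\tau$. Let $\nu_r$ be the image under $t$ of the restriction of $\nu$ to $U_j\cap\{|y|\le r\}$. Writing $O(\tau,s)$ for a closed ball, the mass to be bounded is at most $\nu_r\{O(\tau,s\sqrt d)\}$.

Up to a null set, the values of $\tau$ for which the slice exists are covered by countably many compact sets $E$ of the following kind. On $E$ the slice exists and, for some $M$, we have $\nu\{|B^\top y|\le w\}\le Mw^q$ for all $w>0$. Hence
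$$
\nu_r\{O(\tau,s)\}\le M(rs)^q\qquad(\tau\in E,\ r,s>0).\tag{5}
$$

Fix $\tau\in E$. Cover $O(\tau,s)\setminus E$ by the balls $O(\tau',\operatorname{dist}(\tau',E)/2)$ centered at its points, and apply the $5r$-covering lemma. Each enlarged ball lies in a ball of comparable radius centered in $E$. By (5),
$$
\nu_r\{O(\tau,s)\setminus E\}\le CMr^q\operatorname{Leb}\{O(\tau,2s)\setminus E\}.
$$
At a density point of $E$, this is $r^qo(s^q)$, uniformly in $r$.

By (5) again, $\nu_r|_E$ is absolutely continuous. Its density at $\tau$ is at most $r^q\psi_r(\tau)$, where
$$
\psi_r(\tau)=\nu_{B,0}\{0<|y|\le r\}.
$$
Indeed, the points with $|y|\le\eta r$ contribute at most $CM(\eta r)^q$. By weak convergence, the closed annulus $\eta r\le|y|\le r$ contributes at most $r^q\psi_r(\tau)$. Now let $\eta\downarrow0$.

Let $\tau$ be a density point of $E$ and a Lebesgue point of every function $\psi_{1/k}\mathbf 1_E$. For $\rho=1/k$, the contribution of $U_j$ to the upper limit in (4) is then at most $C\psi_{1/k}(\tau)$. This tends to zero as $k\to\infty$, which proves (4).

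*Step 2.* By Fubini's theorem, for almost every $B$, property (4) holds at $\nu$-almost every $x$ at which the slice exists. Fix such a $B$, and let $\lambda>0$. The points satisfying (4) form a countable union of Borel sets $A$, each admitting $\rho,s_0>0$ such that $\operatorname{diam}A\le\rho/2$ and
$$
\nu\{K_B(x,s,r)\}\le\lambda(rs)^q\qquad(x\in A,\ r\le\rho,\ s\le s_0).
$$

For $s=1/k\le s_0/8$ and $x\in A$, put
$$
H_s(x)=\sup\{|y-x|:y\in A\cap K_B(x,s,\rho)\},\qquad\sup\emptyset=0.
$$
On $\{H_s=0\}$, the map $B^\top$ has a Lipschitz inverse. That set is therefore covered by submanifolds and an $\mathcal H^q$-null set, and it is null for almost every slice.

Suppose that $H=H_s(x)>0$. Choose $x'\in A\cap K_B(x,s,\rho)$ with $|x'-x|\ge H/2$. If $y\in A$ and $|B^\top(y-x)|\le sH$, then $|y-x|\le H$ by the definition of $H$. Also, one of $|y-x|$ and $|y-x'|$ is at least $H/4$. Thus $y$ belongs to $K_B(x,8s,2H)\cup K_B(x',8s,2H)$, and
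$$
\nu\{y\in A:|B^\top(y-x)|\le sH\}\le2\lambda(16sH)^q.\tag{6}
$$

For almost every $z$, each atom $x$ of $\nu_{B,z}$ lies in one of the sets $A$ and has $H_s(x)>0$ for all the above $s$. Let $s\downarrow0$ in (6). By (S2), we get $\nu_{B,z}(\{x\})\le\nu_{B,z}(A)\le C\lambda$. Since $\lambda$ is arbitrary, there are no atoms. ∎

A *surface* will mean a two-dimensional $C^1$ submanifold.

**Lemma 8.** *If $\nu$ charges no curve, there is a Borel field $T(y)$ of two-dimensional linear subspaces with the following property. For every surface $\Sigma$, the tangent plane $T_y\Sigma$ equals $T(y)$ for $\nu$-almost every $y\in\Sigma$.*

**Proof.** Choose surfaces $\Sigma_1,\Sigma_2,\dots$ whose union has the largest possible measure. Let $T(y)$ be the tangent plane of the first one containing $y$, and a fixed plane if there is none. By maximality, $\nu$-almost every point of $\Sigma$ lies in this union. Near a point where $T_y\Sigma\ne T_y\Sigma_k$, the implicit function theorem places $\Sigma\cap\Sigma_k$ in a curve. Such points therefore form a $\nu$-null set. ∎

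For $u\in\mathbb R^d$ with $u_j\ne0$, put $\Phi_j(u)=(u_i/u_j)_{i\ne j}\in\mathbb R^{d-1}$. If $\gamma$ is a curve in $\mathbb R^{d-1}$, we call $\Sigma=\Phi_j^{-1}(\gamma)$ a *conical surface*. Its tangent plane at $u$ contains $u$ and does not change when $u$ is multiplied by a nonzero scalar.

**Lemma 9.** *Let $d\ge3$, and let $\kappa,\nu$ be finite measures on $\mathbb R^d$. Let $\lambda^j$ be the image under $\Phi_j(y-x)$ of $\kappa\otimes\nu$ restricted to $\{x_j\ne y_j\}$. Suppose that, for every $j$, the slice of $\lambda^j$ at $(\beta_{-j},-\beta_j)$ exists and charges no flat of dimension $d-3$. Then, for every linear subspace $V$ of dimension at most $d-2$,*
$$
\int\nu_{\beta,\beta^\top x}\{y:0\ne y-x\in V\}\,\kappa(dx)=0.
$$

**Proof.** We have $|\beta^\top u|=|u_j|\,|\beta_{-j}^\top\Phi_j(u)+\beta_j|$. Let $\chi:\mathbb R\to[0,1]$ be continuous, zero on $[-\eta,\eta]$ and one outside $[-2\eta,2\eta]$. For bounded continuous $\phi\ge0$, Fatou's lemma gives
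$$
\iint\chi(y_j-x_j)\,\phi\{\Phi_j(y-x)\}\,\nu_{\beta,\beta^\top x}(dy)\,\kappa(dx)\le\eta^{-1}\int\phi\,d\lambda^j_{\beta_{-j},-\beta_j}.
$$
This inequality between measures extends to Borel $\phi\ge0$. The image of $V\cap\{u_j\ne0\}$ under $\Phi_j$ lies in a flat of dimension $d-3$. Take $\phi$ to be the indicator of that flat, let $\eta\downarrow0$, and sum over $j$. ∎

**Lemma 10.** *Let $d\ge2$. If $\nu$ charges no hyperplane and no curve, then for almost every $(\beta,z)$ the slice $\nu_{\beta,z}$ charges no flat of dimension $d-2$.*

**Proof.** For $d=2$ this is Lemma 7. Let $d\ge3$, and assume the result in dimension $d-1$.

For each $x$ and $j$, let $\lambda^{x,j}$ be the image of $\nu$ under $y\mapsto\Phi_j(y-x)$. It charges no hyperplane. If it charges a curve, then $\nu$ charges a conical surface with vertex $x$, and Lemma 8 gives
$$
\nu\{y:x\in y+T(y)\}>0.
$$
But $\nu\{y+T(y)\}=0$ for every $y$, because a plane lies in a hyperplane. By Fubini's theorem, for $\nu$-almost every $x$, none of the measures $\lambda^{x,j}$ charges a curve.

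Apply the induction hypothesis to these measures, and then Lemma 9 with $\kappa=\delta_x$. For $\nu$-almost every $x$ and almost every $\beta$, we obtain
$$
\nu_{\beta,\beta^\top x}(W\setminus\{x\})=0\quad\text{for every flat }W\ni x\text{ of dimension }d-2.\tag{7}
$$
By Fubini's theorem and (S2), for almost every $(\beta,z)$, property (7) holds at $\nu_{\beta,z}$-almost every $x$. By Lemma 7 we may also assume that the slice has no atoms. If it charged a flat $W$ of dimension $d-2$, we could choose such an $x$ in $W$ with $\beta^\top x=z$, contradicting (7). ∎

The last lemma allows us to apply Lemma 10 to the directions of differences, even when $X$ itself lies on curves.

**Lemma 11.** *Assume* (D). *Let $F,G\in\mathcal F$ with $d=\dim L_{FG}\ge3$, and identify $L_{FG}$ with $\mathbb R^d$. The image $\lambda$ of $\mu_F\otimes\mu_G$ under $(x,y)\mapsto y-x$ charges no proper linear subspace and no conical surface.*

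**Proof.** Suppose that $\lambda(V)>0$ for a linear subspace $V$. For a set of $y$ of positive $\mu_G$-measure we have $\mu_F(y+V)>0$, and hence $F\subset y+V$. These $y$ lie in one coset of $V$, which must then contain $G$ as well. Thus $V=L_{FG}$.

Now suppose that $\lambda$ charges $\Sigma=\Phi_j^{-1}(\gamma)$. We show that it charges a linear subspace of dimension at most two, which is a contradiction. Split $\mu_F$ and $\mu_G$ into their parts on and off $\Gamma$. At least one of the four products charges $\{y-x\in\Sigma\}$. By (D), $\mu$ charges no $\mathcal H^1$-null set, so its restriction to a curve has a density with respect to arc length.

*Case 1: one factor is off $\Gamma$.* By symmetry, let it be the factor for $y$, and let $T$ be its field from Lemma 8. A set of pairs of positive measure satisfies both $y-x\in\Sigma$ and $x\in y+T(y)$. Hence $F\subset y+T(y)$ for a set of $y$ of positive measure.

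If $\dim F=2$, these $y$ lie in $F$, and $\lambda$ charges the plane $L_{FF}$.

If $\dim F=1$, then for a set of $y\notin F$ of positive measure, the line containing $\Phi_j(y-F)$ meets $\gamma$ in positive length. Only countably many lines can do so. Each determines the plane $\operatorname{span}(y-F)$, so $\lambda$ charges one of these planes.

*Case 2: both factors are on $\Gamma$.* There are regular $C^1$ arcs $x(s)$ and $y(t)$, and a set $K\subset\mathbb R^2$ of positive area, on which both densities are positive and
$$
\Delta(s,t)=y(t)-x(s)\in\Sigma.
$$
It suffices to find a subset of $K$ of positive area that $\Delta$ maps into a plane through the origin.

Suppose first that $\Delta$ is parallel to $x'(s)$ on a subset of positive area. Then, for a set of $s$ of positive length, the tangent line at $x(s)$ contains a part of the second arc of positive length. Only countably many lines contain such a part, so one line serves for a set of $s$ of positive length, and we are done. The same argument applies to $y'(t)$.

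We may therefore assume that $\Delta$ is parallel to neither tangent on $K$. After removing a null set, every point of $K$ is an accumulation point of both its sections. Hence $x'(s)$ and $y'(t)$ are tangent to $\Sigma$ at $\Delta(s,t)$.

*A common tangent vector.* Shrink $\gamma$ and $K$ so that some linear form is a coordinate on $\gamma$. Let $R(s,t)$ be its value at $\Phi_j\{\Delta(s,t)\}$. Both partial derivatives of $R$ are nonzero on $K$. The image under $R$ of area on $K$ therefore has a density, and we may assume that this density is positive on $R(K)$.

Choose $s_0$ whose section in $K$ has positive length. The values of $R$ on this section form a set of positive length. Its preimage $K_0$ in $K$ has positive area. At every point of $K_0$, the tangent plane of $\Sigma$ contains the fixed vector $e=x'(s_0)$, and $\Delta$ is not parallel to $e$.

Move a density point of $K_0$ that belongs to $K_0$ to $(0,0)$. Choose linear coordinates $(u,v,w)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ with $e=(1,0,0)$ and $\Delta(0,0)=(0,1,0)$. Locally, $\Sigma$ has the equation $w=v\,\Theta(u/v)$ with $\Theta$ of class $C^1$. Write $\Delta=(u,v,w)$ and $\rho(s,t)=u/v$. Then, on $K_0$ near the origin,
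$$
w=v\,\Theta(\rho),\qquad\Theta'(\rho)=0.\tag{8}
$$
After rescaling $s$ and $t$, we have $\nabla\rho(0,0)=(1,1)$.

A $C^1$ function can have zero derivative on a set of positive length and still be injective, so (8) alone is not enough. We also use the fact that $\Delta(s,t_1)-\Delta(s,t_2)$ does not depend on $s$. Suppose that the four points $(s,t_i)$ and $(s^*,t_i)$, $i=1,2$, lie in $K_0$. Denote the corresponding values of $(\rho,v)$ by $(\rho_i,v_i)$ and $(\rho_i^*,v_i^*)$. Then (8) yields
$$
v_1\{\Theta(\rho_1)-\Theta(\rho_2)\}=v_1^*\{\Theta(\rho_1^*)-\Theta(\rho_2^*)\}+(v_1-v_2)\{\Theta(\rho_2^*)-\Theta(\rho_2)\}.\tag{9}
$$

*A contraction argument.* Work in the square $[-10r,10r]^2$ as $r\downarrow0$. There $\nabla\rho=(1,1)+o(1)$ and $v=1+o(1)$, and the complement of $K_0$ has area $o(r^2)$.

Call $t$ *good* if the set of $s$ in the square with $(s,t)\notin K_0$ has length at most $\eta_rr$. If $\eta_r\to0$ slowly enough, the values of $t$ that are not good have total length $o(r)$.

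Let $E$ be the set of $a\in[-r,r]$ with the following property: for all $s\in[-r,r]$ outside a set of length $r/2$, the solution $t$ of $\rho(s,t)=a$ is good and $(s,t)\in K_0$. By Fubini's theorem, $[-r,r]\setminus E$ has length $o(r)$.

Let $\Lambda<\infty$ be the Lipschitz constant of $\Theta|_E$. Extend $\Theta|_E$ to a $\Lambda$-Lipschitz function $\bar\Theta$ on $\mathbb R$, affine on the gaps of the closure of $E$ and constant beyond its extremes. By (8), $\bar\Theta'=0$ almost everywhere on $E$. Therefore
$$
\int|\bar\Theta'|\le o(r)\,\Lambda.\tag{10}
$$

Take $\rho_1,\rho_2\in E$ with $\delta=|\rho_1-\rho_2|\le r/4$. Some $s\in[-r,r]$ is admissible for both. It gives good values $t_1,t_2\in[-3r,3r]$ with $|t_1-t_2|=\{1+o(1)\}\delta$.

Now vary $s^*$ so that $\rho_1^*$ runs through $[-r/2,r/2]$. Then $|\rho_1^*-\rho_2^*|\le2\delta$. Outside a set of length $o(r)$, both points $(s^*,t_i)$ lie in $K_0$ and both values $\rho_i^*$ lie in $E$. Averaging over $\rho_1^*$ and using (10), we find one such $s^*$ with
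$$
|\Theta(\rho_1^*)-\Theta(\rho_2^*)|\le\frac{C\delta}{r}\int|\bar\Theta'|\le o(1)\Lambda\delta.
$$
The last term of (9) is at most $Cr\Lambda\delta$ in norm. Hence
$$
|\Theta(\rho_1)-\Theta(\rho_2)|\le o(1)\Lambda\delta,
$$
uniformly in the pair. Inserting intermediate points of $E$ extends this bound to all pairs in $E$.

Thus $\Lambda\le o(1)\Lambda$, and $\Lambda=0$ for small $r$. So $\Theta$ equals a constant $c$ on $E$. The part of $K_0$ in the square on which $\rho\in E$ has positive area, and $\Delta$ maps it into the plane $\{w=cv\}$. ∎

### 7.2. Proofs of the main results

**Proof of Theorem 1.** Fix $F,G\in\mathcal F$ and put $L=L_{FG}$. We claim that, for almost every $\beta$ and every proper linear subspace $V$ of $L\cap\beta^\perp$,
$$
\Pr(X\in S_F,\ X^*\in S_G,\ 0\ne X^*-X\in V)=0.\tag{11}
$$
We may assume that $\beta$ is not orthogonal to $L$. If $\dim L\le2$, the only possible $V$ is $\{0\}$, and there is nothing to prove.

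Let $d=\dim L\ge3$. Both flats lie in one translate of $L$, which we identify with $\mathbb R^d$. By Lemma 11, the measures $\lambda^j$ built from $\kappa=\mu_F$ and $\nu=\mu_G$ charge no hyperplane and no curve. By Lemma 10, the hypothesis of Lemma 9 holds for almost every $\beta$.

Let $f$ be the density of $Z$. By (S1) and (S2), the law of $(X,X^*)$ on $S_F\times S_G$ is
$$
f(\beta^\top x)^{-1}\,\mu_F(dx)\,(\mu_G)_{\beta,\beta^\top x}(dy).
$$
Since $\dim V\le d-2$, Lemma 9 proves (11).

Discard the union of the countably many exceptional sets. We have
$$
I(\beta,m)=\tfrac12\mathrm E\{m'(Z)^2(X^*-X)(X^*-X)^\top\}.
$$
So $b$ lies in the kernel if and only if $b^\top(X^*-X)=0$ almost surely on $\{m'(Z)\ne0\}$. By (11), this holds if and only if $b$ is orthogonal to $L_{FG}\cap\beta^\perp$ for every linked pair. Taking orthogonal complements gives (2). ∎

**Proof of Corollary 2.** There is only one pair of flats, and $L_{FF}=\mathbb R^p$. The range is $\beta^\perp$ if this pair is linked. Otherwise the range is $\{0\}$ and $X=X^*$ almost surely on $\{m'(Z)\ne0\}$.

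By Lemma 7 applied off $\Gamma$, we have $\Pr(X\notin\Gamma,\ X=X^*)=0$ for almost every $\beta$. This gives the last assertion. It also shows, for any $\mu$ satisfying (D), that (3) makes $(F,F)$ linked. ∎

**Proof of Theorem 3.** Apply Lemma 10, within each flat $F$, to the restriction $\nu$ of $\mu$ to $S_F\setminus\Gamma$. If $\nu\ne0$, then $\dim F\ge2$. Discard the resulting null sets of $\beta$, and those $\beta$ for which $Z$ has no density.

The set of values that $g$ takes uncountably often is Lebesgue null. By the area formula, $m'=0$ almost everywhere on its preimage under $m$. Under (3), there is thus a set of $z$ of positive length for which $\nu_{\beta,z}\ne0$ and $g^{-1}\{m(z)\}$ is countable.

For almost all these $z$, (S2) gives $g(b^\top x)=m(z)$ for $\nu_{\beta,z}$-almost every $x$. Hence the slice charges a flat
$$
\{x\in F:\beta^\top x=z,\ b^\top x=c\}.
$$
By Lemma 10 this flat must be all of $\{x\in F:\beta^\top x=z\}$. Therefore $b$ vanishes on $L_{FF}\cap\beta^\perp$, as claimed. ∎

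**Proof of Theorem 4.** A charged hyperplane cuts every fibre of $B^\top$ in a proper subflat, unless its normal lies in the span of $B$. A charged $q$-dimensional submanifold meets almost every fibre in a countable set, and so produces atoms. Hence (ii) implies (i).

Conversely, under (i), Lemma 7 shows that almost all slices are atomless. We prove by induction on $q$ that three properties together imply (ii): the density assumption, the absence of charged hyperplanes, and atomless slices.

For $q=1$, the first paragraph shows that no curve is charged, and Lemma 10 applies.

For $q\ge2$, no curve is charged because its image in $\mathbb R^q$ is null. Write $B=(\beta,B_1)$. By Lemma 10, for almost every $(\beta,z)$, the measure $\mu_{\beta,z}$ charges no hyperplane of its fibre. Conditioning first on $\beta^\top X$ and then on $B_1^\top X$ is the same as conditioning on $B^\top X$. By Fubini's theorem, almost every $\mu_{\beta,z}$ therefore has absolutely continuous images and atomless slices for almost every $B_1$. Apply the induction hypothesis within the fibre, and use Fubini's theorem once more. ∎

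**Proof of Proposition 5(a).** Write $\beta=\beta_0$ and $R=\ln^2n$. Let $\|\cdot\|_N$ be the empirical $L^2$ norm on the second subsample. With probability tending to one, $\max_i|X_i|\le R$.

*Step 1: the preliminary estimator.* On $\{|x|\le R\}$, the functions $g(x^\top b)$ are bounded by $CR$. Their entropy in the supremum norm at level $\eta$ is at most $R^C\eta^{-1/2}$. Apply Bernstein's inequality to the excess squared loss on a net with $\eta=n^{-2/3}$. The contribution of $\{|X|>R\}$ is smaller than any power of $1/n$. This gives
$$
\|\bar g(X^\top\bar b)-m(Z)\|_{L^2(\mu)}=O_{\mathbb P}(n^{-1/3}\ln^Cn).\tag{12}
$$

Consider any sequence in $\mathcal B\times\mathcal G$ with $e_k=\|g_k(X^\top b_k)-m(Z)\|_{L^2(\mu)}\to0$. Along a subsequence, $b_k\to b$, and $(g_k,g_k')\to(g,g')$ locally uniformly. Uniqueness gives $b=\beta$. Then $g=m$ on the support of $Z$. This support has no isolated point, so $g'=m'$ on it.

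Suppose in addition that $e_k/|b_k-\beta|\to0$, and let $v$ be a limit point of $(b_k-\beta)/|b_k-\beta|$. Along a subsequence,
$$
\frac{m(Z)-g_k(Z)}{|b_k-\beta|}\to m'(Z)\,v^\top X\quad\text{in }L^2.
$$
The limit is then a function of $Z$. As $v_1=0$ and $|v|=1$, this contradicts the nonsingularity of $J$.

It follows that $|\bar b-\beta|=O_{\mathbb P}(n^{-1/3}\ln^Cn)$. It also follows that $\|D-D_0\|_N=o_{\mathbb P}(1)$, where $D_0$ has rows $m'(Z_i)\widetilde X_i^\top$.

Let $\mathcal N_n$ be the set of grid points within $2n^{-0.31}$ of $\beta$. With probability tending to one, the search set lies in $\mathcal N_n$ and contains a grid point nearest to $\beta$. Moreover,
$$
\max_{b\in\mathcal N_n}\max_i|X_i^\top b-Z_i|\le\delta_n:=2Rn^{-0.31}=o(h).
$$

*Step 2: the weights.* Let $\Xi$ have rows $\xi_i^\top$. We show that
$$
\max_{b\in\mathcal N_n}\|A_b-\Xi\|_N=o_{\mathbb P}(1).\tag{13}
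$$
The rows of $D_0-\Xi$ are values of a square integrable function of $Z_i$. Approximating it in $L^2$ by a uniformly continuous function shows that $(\mathrm{Id}-P_b)(D_0-\Xi)$ is uniformly negligible. It remains to treat $P_b\Xi$. By another $L^2$ approximation, it suffices to treat $P_b\zeta$ for a scalar function $\zeta(X)$ with $|\zeta|\le1$ and $\mathrm E(\zeta\mid Z)=0$.

Fix $\eta\in(0,1)$. Call a bin *narrow* if the empirical standard deviation of the $X_i^\top b$ in it is below $\eta h$. The narrow bins contribute to $\|P_b\zeta\|_N^2$ at most the fraction of observations that they contain.

In a narrow bin, at least three quarters of the observations have $Z_i$ within $3\eta h$ of one point, and hence in seven cells of the grid $\eta h\mathbb Z$. Since $Z$ has a density, the probability of any union of seven such cells per bin is at most some $\omega(\eta)$, with $\omega(\eta)\to0$ as $\eta\to0$. The empirical cell frequencies converge in $\ell^1$, because only $O\{R/(\eta h)\}=o(N)$ cells are relevant. The narrow bins thus contribute at most $2\omega(\eta)+o_{\mathbb P}(1)$, uniformly in $b$.

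On the other bins, the fitted function $\ell$ is bounded by $1+1/\eta$, and its slope is bounded by $1/(\eta h)$. Set $\ell=0$ on the narrow bins. The remaining contribution is $N^{-1}\sum_i\ell(X_i^\top b)\zeta_i$.

Replacing $X_i^\top b$ by $Z_i$ changes this by $o_{\mathbb P}(1)$. Indeed $\delta_n/h\to0$, and the probability that $Z$ lies within $\delta_n$ of $h\mathbb Z$ tends to zero. The resulting expression is bounded by
$$
\frac{C}{\eta N}\sum_k\sum_{l=0}^1\Big|\sum_{i:\,kh\le Z_i<(k+1)h}(Z_i/h-k)^l\zeta_i\Big|,
$$
where $k$ ranges over $|k|\le CR/h$. This bound does not depend on $b$. Its expectation is $O[\{R/(Nh)\}^{1/2}]$, because $\mathrm E(\zeta\mid Z)=0$. Letting $n\to\infty$ and then $\eta\to0$ proves (13).

*Step 3: the contrast.* Taylor's formula gives
$$
m(Z_i)=m(X_i^\top b)+m'(Z_i)X_i^\top(\beta-b)+O(\delta_n^2).
$$
On each bin, $m$ is affine up to $O(h^2)$, and $h^2=o(n^{-1/2})$. With $U(b)=N^{-1}A_b^\top(\varepsilon_i)_{i\le N}$, we deduce from (13) that, uniformly on $\mathcal N_n$,
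$$
S(b)=\{J+o_{\mathbb P}(1)\}(\widetilde\beta-\widetilde b)+U(b)+o_{\mathbb P}(n^{-1/2}).\tag{14}
$$

Conditionally on the covariates and the first subsample, $U(b)$ is sub-Gaussian with variance factor at most $\sigma^2\|D\|_N^2/N$. There are $O(k^{p-1})$ grid points within $kn^{-1/2}$ of $\beta$. A union bound therefore gives, for each $c>0$,
$$
\max_{b\in\mathcal N_n}\{|U(b)|-c|b-\beta|\}\le O_{\mathbb P}(n^{-1/2}).
$$
Comparing $\widehat b$ with a grid point nearest to $\beta$ in (14) shows that $|\widehat b-\beta|=O_{\mathbb P}(n^{-1/2})$.

For fixed $M$, only boundedly many grid points lie within $Mn^{-1/2}$ of $\beta$. At each of them, (13) and a conditional variance bound give
$$
U(b)=N^{-1}\sum_i\xi_i\varepsilon_i+o_{\mathbb P}(n^{-1/2}).
$$
The same then holds at $\widehat b$. Also $\widehat J\to J$ by (13). By (14), the last $p-1$ components of $\widehat\beta-\beta$ equal
$$
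J^{-1}N^{-1}\sum_i\xi_i\varepsilon_i+o_{\mathbb P}(n^{-1/2}).
$$
The central limit theorem and $N/n\to1$ complete the proof. ∎

**Proof of Proposition 5(b).** This is the standard argument for zero information; see [2]. There is a unit vector $v$ with $v_1=0$ such that $m'(Z)v^\top X=a(Z)$ for some square integrable $a$. Choose smooth compactly supported $a_k$ with $\|a_k(Z)-a(Z)\|_2\le k^{-2}$.

For small $t$, the pair $(\beta_0+tv,\ m-ta_k)$ is admissible. Its regression function differs from $m(Z)$ by $t\{a(Z)-a_k(Z)\}+O(t^2)$ in $L^2$. Take $t=kn^{-1/2}$. The Kullback–Leibler divergence between the sample laws then has upper limit at most $Ck^{-2}$. Let $k=k_n\to\infty$ slowly enough, and apply Pinsker's inequality. ∎

**Proof of Proposition 6.** Write $\widehat\varepsilon_i=Y_i-\bar g(X_i^\top\bar b)$. By Jensen's inequality, $\xi$ has an exponential moment. So $\max_i|\xi_i|\le\ln^3n$ with probability tending to one, and projecting the weights onto the ball preserves (13). Now
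$$
\|a\widehat\varepsilon-\xi\varepsilon\|_N\le(\ln^3n)\,\|\widehat\varepsilon-\varepsilon\|_N+\|(a-\xi)\varepsilon\|_N.
$$
The first term tends to zero in probability by (12). For the second, restrict $\widehat b$ to boundedly many grid points as in Step 3. At each of them, the conditional expectation of the square is at most $\sigma^2\|a-\xi\|_N^2=o_{\mathbb P}(1)$. The law of large numbers and $\widehat J\to J$ give the result. ∎
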